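\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\title{A Short Stability Proof, with a Correction, for a Direct Adaptive Controller of MIMO Systems with Time-varying Delay and Dead-zone Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short stability proof for the adaptive controller of Li, Chen, Fu and Sun (2015), under their assumptions and gain conditions and for a reference with bounded derivatives. One integral inequality shows that the state and the parameter estimates are bounded and that, on solutions defined for all time, the tracking error tends to zero and the estimates converge. The proof covers the solutions in which sliding, once begun, is permanent, and these include all Filippov solutions. The remaining assertion of the original theorem, boundedness of the control input, is shown to be false. When one singular term of the controller is replaced by a running maximum, and the regressor is a function of time and state, the same proof gives tracking with all signals bounded.
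\end{abstract}

\section{Introduction}

Actuator dead-zones and state delays often occur together in multiple-input-multiple-output (MIMO) mechanical systems, and either can destabilize a tracking loop. Adaptive designs for such systems are usually analyzed with a functional made of three parts: an energy of the tracking error, a quadratic form in the parameter error, and a Krasovskii integral over the delay interval. Cancelling the derivative of the third part leads to a division by the filtered error, a known cause of controller singularity \citep{GHL05}.

The closest work is \citet{Li15}, whose Theorem 3.1 is the subject of this paper. That theorem asserts that a certain direct adaptive controller drives the tracking error to zero and keeps all closed-loop signals bounded. Its proof uses a three-part functional, built on the integral Lyapunov function of \citet{GHZ99} and on \citet{GL14}, and differentiates it by means of a matrix operator and two integrations by parts. The proof ends with a differential inequality obtained only while no component of the filtered error vanishes. Earlier, \citet{ZG07} obtained a semiglobal result for a related class of plants with neural networks. Later, \citet{WLZ20} achieved global adaptive tracking for another class of delay systems by backstepping with dynamic gains. We know of no other proof for the controller of \citet{Li15}. How much of its analysis is really needed?

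Our answer starts from the fact that the controller contains the \emph{absolute values} of the estimate and of the regressor. The energy that this term dissipates is therefore a weighted total variation of the squared estimate. The energy supplied by the unknown parameters is only linear in the estimate. Comparing the two gives both boundedness and convergence.

The contributions, all under the assumptions of Section~\ref{sec:problem}, are as follows. i) For the original controller, and for solutions with permanent sliding, the state and the estimates are bounded. If the solution is global, the error tends to zero and the estimates converge. No matrix calculus, parameter-error function or bound on the input is used. ii) Every Filippov solution has permanent sliding. iii) The original controller cannot achieve tracking with bounded state and bounded input unless the filtered error starts at zero. So the theorem of \citet{Li15} is false as printed if the input counts as a signal. iv) After one term is changed, the whole statement follows from the same proof and solutions exist for all time, provided that the regressor is a function of time and state. The stability proof is contained in Section~\ref{sec:design} and does not depend on Section~\ref{sec:further}.

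\section{Problem Statement and Assumptions}\label{sec:problem}

The plant is
\begin{equation}\label{plant}
\dot x_k=x_{k+1}\quad(k<n),\qquad B(x)\dot x_n=F+D(t)+u,\qquad y=x_1,
\end{equation}
where $x_k=[x_{k1},\dots,x_{km}]^T$ and $x=(x_1,\dots,x_n)$. The term $F$ is a continuous function of the delayed states $x(t-\tau_k(t))$, $k=1,\dots,m$. The matrix $B$ is continuous, bounded, symmetric and uniformly positive definite. Each $u_i$ is the output of a dead-zone with input $v_i$, and $V=[v_1,\dots,v_m]^T$ is the control. The goal is to make $e=y-y_d$ tend to zero with bounded signals. As is tacit in \citet{Li15}, the reference $y_d$ and its first $n$ derivatives are continuous and bounded. We write $\|\cdot\|$ for the Euclidean and induced norms and $|\cdot|$ for the entrywise absolute value.

\begin{assumption}\label{a:dead}
The output $u_i$ is a continuous function of $v_i$ that vanishes on an interval $[b_{il},b_{ir}]$ with $b_{il}<0<b_{ir}$. Outside this interval it is smooth, and its slope is bounded and at least $\beta_{i0}$, a known positive constant.
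\end{assumption}

Put $\beta_0=\diag[\beta_{i0}]$. Then $u=GV+\Xi$, where $G=\diag[G_i(v_i)]\ge\beta_0$ and $\Xi$ are bounded. Indeed, outside the dead band let $G_i$ be the slope of the chord from its nearer endpoint, and inside let $G_i$ be any bounded function with $G_i\ge\beta_{i0}$. For a diagonal matrix $B_d(x)=\diag[b_{di}(x)]$, equation \eqref{plant} gives
\begin{equation}\label{reduced}
B_d\dot x_n=f+GV+\Delta,
\end{equation}
where $f=B_dB^{-1}F$ and $\Delta=(B_dB^{-1}-I)GV+B_dB^{-1}(\Xi+D)$.

\begin{assumption}\label{a:delay}
The delays are nonnegative and differentiable, with $\dot\tau_k\le\bar\tau<1$ for a known $\bar\tau$.
\end{assumption}

\begin{assumption}\label{a:param}
We have $b_{di}=W_i^T\Phi_i(x)$, where $W_i$ is an unknown constant vector and $\Phi_i$ is known, smooth and bounded. The disturbance $D$ is continuous and bounded.
\end{assumption}

\begin{assumption}\label{a:f}
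There are known positive continuous functions $\varrho_{ik}$ such that
$|f_i|\le\sum_{k=1}^m\varrho_{ik}\bigl(x(t-\tau_k(t))\bigr)$.
\end{assumption}

The next assumption records the conditions that \citet{Li15} place on the robust gains, in their Remark 3.2 and after their equation (39).

\begin{assumption}\label{a:gain}
The gains $\gamma_1,\gamma_2>0$ satisfy $\gamma_2\|\beta_0^{-1}\|<1$ and, for all $t$, $x$ and $V$,
\[
\|B_dB^{-1}(\Xi+D)\|\le\gamma_1,\qquad \|(B_dB^{-1}-I)GV\|\le\gamma_2\|V\|.
\]
\end{assumption}

Taking for $V$ the $i$th unit vector gives $b_{di}(B^{-1})_{ii}\ge1-\gamma_2/\beta_{i0}>0$. As $(B^{-1})_{ii}$ is positive and bounded, there are constants with $0<\underline b\le b_{di}\le\overline b$.

The initial state is a continuous function on $[-\tau_0,0]$, where $\tau_0=\max_k\tau_k(0)$. By Assumption~\ref{a:delay},
\begin{equation}\label{arg}
(1-\bar\tau)t-\tau_0\le t-\tau_k(t)\le t .
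\end{equation}

\begin{remark}
\citet{Li15} also allow $B$ to be negative definite. The sign of the control must then be reversed, as their inequality (40) needs a positive weight $\alpha$. Multiplying the equation for $\dot x_n$ by $-1$ and writing $-V$ for $V$ reduces this case to ours, with mirrored dead-zones.
\end{remark}

\section{Control Design and Analysis}\label{sec:design}

We first recall the controller of \citet{Li15}. The filtered error $S=[s_1,\dots,s_m]^T$ is given by
\begin{equation}\label{filter}
s_i=e_i^{(n-1)}+\lambda_{i1}e_i^{(n-2)}+\dots+\lambda_{i,n-1}e_i,
\end{equation}
where the associated polynomial is Hurwitz. By variation of constants, $e,\dots,e^{(n-1)}$ are bounded if $S$ is bounded, and tend to zero if $S$ does.

Put $\zeta_i=x_{ni}-s_i$ and $\nu_i=-\dot\zeta_i$. Both are known functions of $(t,x)$. Let $\bar x_i(r)$ be the vector $x$ with the entry $x_{ni}$ replaced by $r$. The regressor is
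\begin{equation}\label{psi}
\Psi_i=\int_0^1\Bigl[\nu_i\Phi_i+\vartheta s_i\sum_{(k,j)\ne(n,i)}\frac{\partial\Phi_i}{\partial x_{kj}}\,\dot x_{kj}\Bigr]d\vartheta,
\end{equation}
with $\Phi_i$ and its derivatives evaluated at $\bar x_i(\zeta_i+\vartheta s_i)$. We call the regressor \emph{explicit} if no $\Phi_i$ depends on an $x_{nj}$ with $j\ne i$. Then $\Psi_i$ is a continuous function of $(t,x)$, bounded whenever $x$ is bounded. Otherwise \eqref{psi} contains $\dot x_n$ and the law below is not a state feedback. \citet{Li15} treat $\Psi_i$ as an available signal, and we assume explicitness only where we say so.

Let $\alpha>0$, and let $K_1=\diag[\kappa_i]$ and $\Omega_i$ be positive diagonal matrices. The control and adaptation laws are
\begin{gather}
V=-\beta_0^{-1}\Bigl(\diag[\sgn s_i]\,a+\rho\frac{S}{\|S\|}\Bigr),\qquad
\dot{\hat W}_i=\alpha\Omega_i\Psi_is_i,\label{law}\\
a_i=\Bigl(\kappa_i+\frac{m\alpha}{2}\Bigr)|s_i|+|\hat W_i|^T|\Psi_i|+|\Upsilon_i|,\qquad
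\rho=\frac{\gamma_1+\gamma_2\|\beta_0^{-1}a\|}{1-\gamma_2\|\beta_0^{-1}\|}.\label{gains}
\end{gather}
The original controller uses
\begin{equation}\label{sing}
\Upsilon_i=\frac{1}{2\alpha(1-\bar\tau)s_i}\sum_{k=1}^m\varrho_{ik}^2(x(t))\qquad(s_i\ne0).
\end{equation}
We treat at the same time the nonsingular alternative
\begin{equation}\label{peak}
\Upsilon_i=\sum_{k=1}^m\ \max_{0\le r\le t}\varrho_{ik}(x(r)).
\end{equation}
The law is discontinuous, so a notion of solution is needed. \citet{Li15} do not specify one.

\begin{definition}\label{d:sol}
A \emph{solution} on $[0,T)$, $T\le\infty$, consists of locally absolutely continuous $x,\hat W$ and a measurable $V$ with the following properties.
\begin{itemize}
\item[(a)] Equations \eqref{plant}, \eqref{law} and \eqref{gains} hold almost everywhere (a.e.). Here $\sgn0$ may be any number in $[-1,1]$, the quotient $S/\|S\|$ at $S=0$ any vector in $[-1,1]^m$, and \eqref{sing} at $s_i=0$ any real number. In particular, the value zero used by \citet{Li15} is allowed.
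\item[(b)] In the case \eqref{sing} only, \emph{sliding is permanent}: for each $i$ there is $T_i\in[0,T]$ such that $s_i\ne0$ a.e.\ on $[0,T_i)$ and $s_i=0$ on $[T_i,T)$.
\end{itemize}
\end{definition}

Filippov solutions of the original closed loop have both properties automatically (Proposition~\ref{p:fil}). Now fix a solution. The letter $C$ denotes constants that depend only on the plant, the reference, the design and the initial data.

\paragraph{Energy balance.} Let
\[
E=\sum_{i=1}^m\int_{\zeta_i}^{x_{ni}}(r-\zeta_i)\,b_{di}(\bar x_i(r))\,dr,
\qquad\text{so that}\qquad
\tfrac12\underline b\|S\|^2\le E\le\tfrac12\overline b\|S\|^2 .
\]
Differentiate by Leibniz's rule. The upper limit contributes $s_ib_{di}\dot x_{ni}$ and the lower limit contributes nothing. The derivative of the integrand contributes $s_iW_i^T\Psi_i$, as the substitution $r=\zeta_i+\vartheta s_i$ shows. By \eqref{reduced},
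\[
\dot E=S^T(f+GV+\Delta)+\sum_is_iW_i^T\Psi_i .
\]
If $S\ne0$, then $\|V\|\le\|\beta_0^{-1}a\|+\|\beta_0^{-1}\|\rho$, and hence $\|\Delta\|\le\gamma_1+\gamma_2\|V\|\le\rho$. Since $s_iv_i\le0$ and $G\ge\beta_0$,
\[
S^T(GV+\Delta)\le S^T\beta_0V+\rho\|S\|=-\sum_ia_i|s_i| ,
\]
which is trivially true for $S=0$ as well. Stack the $W_i$ and the $\hat W_i$ into vectors $W$ and $\hat W$, and put $P=\diag[(\alpha\Omega_i)^{-1}]$. By the adaptation law, $s_i\Psi_i$ is the $i$th block of $P\dot{\hat W}$. Inserting $a_i$ from \eqref{gains}, we obtain a.e.
\begin{equation}\label{balance}
\dot E+S^TK_1S+|\hat W|^TP|\dot{\hat W}|\le W^TP\dot{\hat W}+\sum_i\delta_i,
\qquad
\delta_i=|s_if_i|-\frac{m\alpha}{2}s_i^2-|s_i\Upsilon_i| .
\end{equation}

\paragraph{The delayed term.} We claim that $\int_0^t\delta_i\le C$ for all $t<T$.

In the case \eqref{sing}, $\delta_i=0$ after $T_i$, so we may take $t\le T_i$. Use $|s_i|\varrho\le\frac\alpha2s_i^2+\frac1{2\alpha}\varrho^2$, and then the substitution $r\mapsto r-\tau_k(r)$, whose derivative is at least $1-\bar\tau$:
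\begin{align*}
\int_0^t\delta_i
&\le\frac1{2\alpha}\sum_k\int_0^t\Bigl[\varrho_{ik}^2\bigl(x(r-\tau_k(r))\bigr)-\frac{\varrho_{ik}^2(x(r))}{1-\bar\tau}\Bigr]dr\\
&\le\frac1{2\alpha(1-\bar\tau)}\sum_k\int_{-\tau_0}^0\varrho_{ik}^2(x(r))\,dr .
\end{align*}

In the case \eqref{peak}, inequality \eqref{arg} gives $|f_i|\le\Upsilon_i$, and so $\delta_i\le0$, for $t\ge\tau_0/(1-\bar\tau)$. Before that time $|f_i|\le\Upsilon_i+H$, where $H$ depends only on the initial function, and so $\delta_i\le H^2/(2m\alpha)$. The claim follows.

\paragraph{Boundedness.} Integrating \eqref{balance} now gives
\begin{equation}\label{main}
E(t)+\int_0^tS^TK_1S+\int_0^t|\hat W|^TP|\dot{\hat W}|\ \le\ C+W^TP\hat W(t).
\end{equation}
The last integral is at least $\int_0^t\hat W^TP\dot{\hat W}=\frac12\hat W(t)^TP\hat W(t)-C$. This is quadratic in $\hat W(t)$, whereas the right side of \eqref{main} is affine in it. Hence $\|\hat W\|\le C$, and then each of the three terms on the left of \eqref{main} is at most $C$. In particular $S$, $x$ and $f$ are bounded.

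\paragraph{Convergence.} Let $T=\infty$. For each entry $w$ of $\hat W$, the function $w|w|$ has derivative $2|w|\dot w$, which is integrable on $[0,\infty)$ by \eqref{main}. So $\hat W$ converges. By \eqref{main}, $E$ is integrable too, and \eqref{balance} gives $\dot E\le W^TP\dot{\hat W}+C$. Fix $h>0$, integrate this inequality over $[r,t]$, and average over $r\in[t-h,t]$. As $t\to\infty$,
\[
E(t)\le\frac1h\int_{t-h}^tE+Ch+o(1)=Ch+o(1).
\]
Since $h$ is arbitrary, $E\to0$. Thus $S\to0$.

Finally, in the case \eqref{peak} with an explicit regressor, the bounds on $x$ and $\hat W$ bound every term of \eqref{law} and \eqref{gains}, and hence every term of \eqref{plant}. We have proved the following.

\begin{theorem}\label{t:main}
Let Assumptions \ref{a:dead}--\ref{a:gain} hold, and let the plant \eqref{plant} be controlled by \eqref{law}--\eqref{gains}, with either the original term \eqref{sing} or the running maximum \eqref{peak}. For all initial data, every solution on $[0,T)$ in the sense of Definition~\ref{d:sol} has the following properties.
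\begin{itemize}
\item[(i)] The signals $x$, $S$ and $\hat W$ are bounded by a constant independent of $T$.
\item[(ii)] If $T=\infty$, then $e,\dot e,\dots,e^{(n-1)}$ tend to zero and $\hat W$ has a finite limit.
\item[(iii)] In the case \eqref{peak} with an explicit regressor, the remaining signals $\Psi_i$, $\Upsilon_i$, $a$, $\rho$, $V$, $u$, $\dot x$ and $\dot{\hat W}$ are essentially bounded.
\end{itemize}
\end{theorem}

\begin{remark}
The function $\alpha E$ is the function $\mathbf V_1$ of \citet{Li15}, written as a sum of scalar integrals of the type introduced by \citet{GHZ99}. The estimate of $S^T(GV+\Delta)$ also comes from \citet{Li15}, and the delay estimate for \eqref{sing} is the usual Krasovskii computation in integrated form. What differs is that \eqref{main} keeps the dissipation $|\hat W|^TP|\dot{\hat W}|$, whose absolute values the original proof discards. Bounding an adaptive gain by comparing growth rates in an integrated inequality is familiar from \citet{WB84}. The averaging step is a one-sided variant of the lemma of \citet{Tao97}. Dominating a delayed term by a maximum over the past is in the spirit of Razumikhin's method.
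\end{remark}

\begin{remark}
For the original term \eqref{sing}, we do not claim that solutions exist for all time. Nor do we treat trajectories that rest on a surface $s_i=0$ for a set of times of positive measure and later leave it. By Proposition~\ref{p:fil}, these are not Filippov solutions. For \eqref{peak} with an explicit regressor, neither reservation is needed.
\end{remark}

\section{Further Results on the Closed Loop}\label{sec:further}

We first show that part (iii) of Theorem~\ref{t:main} fails for the original controller. The argument does not use property (b).

\begin{proposition}\label{p:false}
In the case \eqref{sing}, no trajectory on $[0,\infty)$ with property (a) and $S(0)\ne0$ has $x$ bounded, $V$ essentially bounded and $e\to0$.
\end{proposition}

\begin{proof}
Suppose that one does, and choose $i$ with $s_i(0)\ne0$. Where $s_i\ne0$, the two terms of $v_i$ in \eqref{law} have the same sign. The $\varrho_{ik}$ are positive and continuous and $x$ is bounded, so there $\beta_{i0}|v_i|\ge|\Upsilon_i|\ge c/|s_i|$ a.e., with $c>0$. For some $\eta>0$, the open set $\{t:0<|s_i(t)|<\eta\}$ is therefore null, and hence empty. By continuity, $s_i$ keeps its sign and $|s_i|\ge\eta$ for all time. On the other hand, $e_i\to0$ and $e_i,\dots,e_i^{(n-1)}$ are bounded, so integrating \eqref{filter} gives $t^{-1}\int_0^ts_i\to0$. This is a contradiction.
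\end{proof}

For an example, take the scalar plant $\dot x=u$ with $y_d=0$, $B_d=\Phi_1=\varrho_{11}=1$ and $x(0)=1$. Then $x\dot x\le-1/(2\alpha(1-\bar\tau))$ while $x\ne0$. The state reaches zero in finite time and stays there, and the input tends to infinity in modulus as that time is approached.

Next we compare Definition~\ref{d:sol} with the standard notion of \citet{Fil88}. That notion applies to an equation solved for the derivative, so let the regressor be explicit. Write the closed loop as $\dot z=g(t,z)$, where $z=(x,\hat W)$ and the delayed term is regarded as a function of time. A Filippov solution is a locally absolutely continuous $z$ such that, for a.e.\ $t$,
\begin{equation}\label{fil}
\dot z(t)\in\bigcap_{U,\,N}\overline{\operatorname{co}}\ g(t,U\setminus N),
\end{equation}
where $U$ ranges over the neighborhoods of $z(t)$ and $N$ over the null sets.

\begin{proposition}\label{p:fil}
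In the case \eqref{sing} with an explicit regressor, every Filippov solution is a solution in the sense of Definition~\ref{d:sol}, for a suitable $V$.
\end{proposition}

\begin{proof}
We first show that the set in \eqref{fil} is empty at a point where $s_i=0\ne s_j$ for some $i,j$. Approach this point through states at which no component of $S$ vanishes. Then $|\Upsilon_i|\to\infty$, and so $\rho\to\infty$ because $\gamma_2>0$. Moreover $\|V\|\le\rho/\gamma_2$, and $-v_j\sgn s_j\ge c\rho$ for some $c>0$. With $B_0$ the value of $B$ at the point, continuity of $B$ gives
\[
(B_0\dot x_n)_j\sgn s_j=u_j\sgn s_j+o(\rho)\le-c\beta_{j0}\rho+o(\rho)\longrightarrow-\infty .
\]
A fixed linear functional of $g$ thus tends to $-\infty$, and the intersection is empty.

So, for a.e.\ $t$, either no $s_i$ vanishes or $S=0$. In the first case $g(t,\cdot)$ is continuous at $z(t)$, and the equations hold as written. In the second case the equations for $x_1,\dots,x_{n-1}$ and $\hat W$ still hold, their right sides being continuous. Every value of $V$ is then admissible, and each dead-zone maps onto $\mathbb R$ with a Borel right inverse, so a measurable $V$ produces the given $\dot x_n$. This proves (a).

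Inequality \eqref{balance} was derived from (a) alone. On a compact time interval $f$ and $\Psi_i$ are bounded and the $\varrho_{ik}(x)$ are bounded away from zero. Hence there are $C',c'>0$ such that on this interval
\begin{equation}\label{trap}
\dot E\le C'\|S\|-c'\qquad\text{a.e.\ where }S\ne0 .
\end{equation}
Thus $E$ decreases whenever it is small and positive, and it cannot leave the value zero. Property (b) follows, with every $T_i$ equal to the first zero of $S$, or to $T$ if there is none.
\end{proof}

\begin{remark}
For a global solution in the case \eqref{sing} with an explicit regressor, Theorem~\ref{t:main} makes the constants in \eqref{trap} uniform in time and gives $S\to0$. Hence $S$ vanishes after a finite time. The final inequality (51) of \citet{Li15}, which requires $s_i\ne0$, therefore concerns only a bounded time interval.
\end{remark}

Finally, the modified closed loop has global solutions. We use the following existence theorem \citep{Had81}; see also \citet[Section 4.7]{AC84}. If $\mathcal G$ is an upper semicontinuous map from $C([-h,0],\mathbb R^d)$ to the nonempty compact convex subsets of $\mathbb R^d$, then the inclusion $\dot z(t)\in\mathcal G(z(t+\cdot))$ has a local absolutely continuous solution for every continuous initial function.

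\begin{proposition}\label{p:exist}
In the case \eqref{peak} with an explicit regressor, a solution exists for all initial data, and every solution extends to $[0,\infty)$.
\end{proposition}

\begin{proof}
Fix a finite horizon $T^*$, take $h=T^*+\tau_0$, extend the initial data to the left by constants, and adjoin time as a state. The quantities $F$, $\Psi_i$, $a$ and $\rho$ depend continuously on time and on the history. The values of $V$ allowed by (a) form a product of compact intervals, which is locally bounded and has closed graph. The dead-zones act continuously on each coordinate, so the same is true of the values of $u$. As \eqref{plant} is affine in $u$, the existence theorem applies. A measurable $V$ is obtained by taking each $v_i$ to be the smallest admissible value with output $u_i$.

If a maximal solution had $T<\infty$, its derivative would be bounded by Theorem~\ref{t:main}(iii). It would then extend continuously to $T$ and, by local existence, beyond $T$. This contradicts maximality.
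\end{proof}

\section{Conclusions}

Under Assumptions \ref{a:dead}--\ref{a:gain}, the stability analysis of the controller of \citet{Li15} reduces to the inequality \eqref{main}. For solutions with permanent sliding, and in particular for Filippov solutions, it bounds the state and the estimates, and it yields convergence when the solution is global. The input of that controller is unbounded in general. With a running maximum in place of the singular term, and an explicit regressor, solutions are global, all signals are bounded, and the tracking error tends to zero.

\end{document}
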